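# On the Discontinuities of Optimal Quantization Rules in Sequential Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal quantizer of a sequential detector chooses its levels as a function of the current likelihood ratio. The jumps of this function are studied for a shift in the mean of a normal distribution and any number of quantizer outputs. First, it is shown that the optimal levels are unique except at the jumps, that all jumps point upward, and that the test statistic never lands on one. Second, the levels of the one-sided test are shown to approach their asymptotic values at rate $O(1/x)$, where $x$ is the log-likelihood ratio. The main result is that the jumps are nevertheless dense in the entire continuation region. This holds for all but countably many signal-to-noise ratios (SNRs) that satisfy an explicit inequality. The inequality is proven at low SNR and holds numerically at 0 dB for two, three and four outputs. Under the same conditions, the number of jumps of a two-sided test in any fixed interval tends to infinity with the error cost.

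## I. Introduction

A sequential detector that works with quantized data can save samples by adjusting its quantizer after every observation. The best adjustment is determined by a Bellman equation [1]–[3], and it suffices to consider quantizers that compare the likelihood ratio of a sample with a set of levels [4]. The performance of such systems has been studied closely. Fixed quantizers can be suboptimal [5], and refined asymptotics are available for a choice among finitely many experiments [6], [7].

Much less is known about the optimal rule itself. Fauß, Stein and Poor [1] computed it for Gaussian observations and found that the levels jump as the test statistic varies. They report that the jumps are difficult to predict and to distinguish from numerical error. This suggests a question that appears not to have been asked: *is the optimal quantization rule at least piecewise continuous?*

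The closest result is due to Christensen and Fischer [8]. They show that the value functions of certain stopping problems for uncontrolled random walks have a dense set of kinks, because densely many starting points lead exactly to the stopping boundary. That mechanism is absent here. An optimal quantizer steers the test statistic away from every kink, so the boundary is never hit exactly. The steering can also pull neighboring paths together, and one might expect it to confine them to intervals on which the rule is continuous.

This paper makes two contributions. The first is a description of the jumps that is valid for all error costs, together with a rate of convergence of the levels. The second is a proof that, under an explicit condition, the optimal rule of the one-sided test is continuous on no interval of its continuation region.

Several known ideas enter the proofs: lattice arguments for monotonicity [9], the Monge structure of scalar quantization [10], the role of log-concavity in Lloyd's method [11], and the principle that optimal choices avoid kinks [12]. The central estimate is a discrete analogue of Oleinik's one-sided bound for conservation laws [13].

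Sec. II fixes the model, and Sec. III describes the structure of the optimal rule. The main results are stated in Sec. IV and evaluated for the first example of [1] in Sec. V. Sec. VI concludes. The longer proofs are given in the appendices.

## II. Problem Formulation

Let $X_1,X_2,\dots$ be i.i.d. with distribution $P_0=\mathcal N(0,1)$ under $\mathcal H_0$ and $P_1=\mathcal N(\mu,1)$ under $\mathcal H_1$, where $\mu>0$. The log-likelihood ratio of a raw sample is $S=\mu X-\mu^2/2$. Its density under $P_0$ is denoted by $f$, and all expectations are taken under $\mathcal H_0$ unless indicated otherwise.

A quantizer with $K\ge2$ outputs is given by levels $-\infty=\theta_0\le\theta_1\le\dots\le\theta_K=\infty$. It outputs $k$ if the sample lies in the cell $(\theta_{k-1},\theta_k]$. Let $\Theta$ be the compact set of all level vectors, and define
$$
p_k(\theta)=P_0(\text{cell }k),\qquad m_k(\theta)=\log\frac{P_1(\text{cell }k)}{P_0(\text{cell }k)},\qquad D(\theta)=-\sum_kp_k(\theta)m_k(\theta).
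$$
Empty cells are omitted from sums. Thus $D$ is the Kullback–Leibler divergence after quantization.

As in the case $\kappa=0$ of [1], the cost of a test with stopping time $\tau$ and error probabilities $\alpha,\beta$ is $E[\tau]+\lambda_0\alpha+\lambda_1\beta$. The value $\lambda_0=\infty$ is allowed. It gives the *one-sided test*, which stops only to accept $\mathcal H_0$.

The state is $x=\log(\lambda_1z)$, where $z$ is the current likelihood ratio. Output $k$ increases it by $m_k(\theta)$, and $\lambda_1$ only determines the initial state. The minimal cost
$$
V(x)=\inf E\big[\tau+\min\{\lambda_0,e^{x_\tau}\}\,\big|\,x_0=x\big]
$$
satisfies the Bellman equation
$$
V(x)=\min\{\lambda_0,e^x,W(x)\},\qquad W(x)=1+\min_{\theta\in\Theta}\sum_kp_k(\theta)V(x+m_k(\theta)).\tag{1}
$$
Both $V$ and $W$ are nondecreasing and concave as functions of $e^x$, being infima of such affine functions. Since $0\le V(x)\le e^x$, the sum in (1) is jointly continuous in $(x,\theta)$. Hence minimizers exist, and limits of minimizers are minimizers.

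Because $W\ge1$, the continuation region $\{W<\min\{\lambda_0,e^x\}\}$ is an interval $(b,a)$ with $b\ge0$. It is assumed to be nonempty. One has $W(x)>e^x$ for $x<b$, and $a=\infty$ if $\lambda_0=\infty$. A *kink* is a point at which $V$ is not differentiable. The threshold $b$ is a kink, since the slope of $W$ with respect to $e^x$ is at most $1-e^{-b}$ there.

An *optimal rule* is any map $\eta:\mathbb R\to\Theta$ that selects a minimizer in (1). Under this rule, output $k$ moves the state to
$$
T_k(x)=x+m_k(\eta(x)).
$$
All results below hold for every optimal rule.

## III. Structure of the Optimal Quantization Rule

**Proposition 1.** *Let $\mu$, $K$ and $\lambda_0\le\infty$ be given.*

1. *Every minimizer $\theta$ in (1) has $K$ nonempty cells, and none of the points $x+m_k(\theta)$ is a kink.*
2. *The functions $x+\mu\eta_j(x)$ are nondecreasing, and the functions $T_k$ are strictly increasing.*
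3. *For $x\in(b,a)$, the following are equivalent: $x$ is a kink, $\eta$ is discontinuous at $x$, and the minimizer at $x$ is not unique.*

Proposition 1 is proven in Appendix A. It has the following consequences.

- The discontinuities in $(b,a)$ form a countable set that is the same for all optimal rules. They cannot be removed by breaking ties differently.
- Levels only jump upward, and they never fall faster than with slope $-1/\mu$.
- Once a sample has been taken, the state equals neither $b$ nor a discontinuity in $(b,a)$.
- For every $x$, one has $T_1^n(x)\to-\infty$ and $T_K^n(x)\to\infty$. Indeed, $m_1<0<m_K$ for every minimizer, and a finite limit would yield a minimizer with $m_1=0$ or $m_K=0$.

Discontinuities will be detected by following two states at once. Call $x<x'$ in $(b,a)$ *separated* if some finite output sequence keeps both paths in $(b,a)$ before its last step, and then leaves the path of $x$ at or below $b$ and the path of $x'$ above $b$.

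**Lemma 1.** *If $x<x'$ are separated, then $\eta$ has a discontinuity in $[x,x']$. Moreover, if $y$ and $T_1(y)$ lie in $(b,a)$, there is a point $y^*\in[T_1(y),y]$ such that any two states $x<y^*<x'$ in $(b,a)$ are separated.*

*Proof.* By Proposition 1, each $T_k$ is continuous on a kink-free subinterval of $(b,a)$ and maps it onto a kink-free interval. If $[x,x']$ were kink-free, its image under the separating sequence would therefore be kink-free. But this image contains $b$.

For the second statement, let $n(t)=\min\{n:T_1^n(t)\le b\}$. This function is nondecreasing, and $n(T_1(y))=n(y)-1$. Take $y^*=\sup\{t:n(t)<n(y)\}$. Then $n(x)<n(x')$, so repeating output 1 separates the two states. ∎

## IV. Density of the Discontinuities

The results are expressed in terms of the asymptotically optimal fixed quantizer. A dagger denotes evaluation at this quantizer.

**Lemma 2.** *The function $D$ has a unique maximizer $\theta^\dagger$, which has $K$ nonempty cells. The matrix $M=-\nabla^2D(\theta^\dagger)/D^\dagger$ is positive definite, and*
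$$
G_{jk}:=\nabla m_j(\theta^\dagger)^{\mathsf T}M^{-1}\nabla m_k(\theta^\dagger)>0\quad\text{for all }j,k.
$$
*The set $\mathcal E_K$ of those $\mu$ for which $m_K^\dagger/m_1^\dagger$ is rational is countable.*

Lemma 2 is proven in Appendix B. Define
$$
\gamma_j=\sum_kp_k^\dagger G_{jk},\qquad \gamma=\sum_jp_j^\dagger\gamma_j,\qquad
\chi=\min_{k:\,m_k^\dagger>0}\ \frac{\gamma_k}{\gamma}\,\frac{D^\dagger}{m_k^\dagger}.\tag{2}
$$
Evaluating $\chi$ does not require solving the Bellman equation.

**Theorem 1 (Convergence of the Levels).** *Let $\lambda_0=\infty$. For every $\mu$ and $K$ there is a constant $h_\infty$ such that, as $x\to\infty$,*
$$
\eta(x)=\theta^\dagger+O(1/x),\qquad V(x)=x/D^\dagger+h_\infty+O(1/x).
$$
*If $\mu\notin\mathcal E_K$, both remainders are $o(1/x)$.*

**Theorem 2 (Dense Discontinuities).** *Let $\lambda_0=\infty$ and $\mu\notin\mathcal E_K$.*

1. *For every $\varepsilon>0$ and all sufficiently large $x$, the rule $\eta$ has a discontinuity in $[x,x+\varepsilon]$.*
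2. *If $\chi<1/2$, then any two distinct states in $(b,\infty)$ are separated. In particular, the discontinuities of $\eta$ are dense in $(b,\infty)$.*

*There is a $\mu_0>0$, independent of $K$, such that $\chi<1/2$ whenever $\mu<\mu_0$.*

**Theorem 3 (Two-Sided Tests).** *Let $\mu\notin\mathcal E_K$ and $\chi<1/2$, and let $I$ be a nonempty open subinterval of the continuation region of the one-sided test. The number of discontinuities in $I$ of the optimal rule for finite $\lambda_0$ tends to infinity as $\lambda_0\to\infty$.*

The theorems are proven in Appendices C–E. Since the minimal cost is at most $\lambda_0$, Theorem 3 applies to every sequence of optimal tests whose average sample number tends to infinity. Note also that the expansion in Theorem 1 has no periodic term, even if the $m_k^\dagger$ lie on a lattice.

The condition $\chi<1/2$ compares two rates. If two states are driven to a distance $x$ from the threshold by repeating a suitable output, their gap remains at least $x^{-\chi-o(1)}$. At such distances the dynamics are so close to a random walk that, along a sequence of values of $x$, a point $y^*$ from Lemma 1 can be approached with precision $O(x^{-1/2})$. If $\chi<1/2$, the two paths can thus be placed on opposite sides of $y^*$.

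Theorem 2 also constrains the test statistic. The set of all points $x+m_k(\theta)$, with $x\ge b$ and $\theta$ a minimizer at $x$, is closed by Proposition 1 and Theorem 1, and it contains no kink. Under the conditions of part 2, a running test is therefore confined after its first sample to a nowhere dense set that does not depend on the initial state.

## V. Example

The first example of [1] has $\mu=1$, that is, an SNR of 0 dB. Solving the fixed-point equation of Appendix B and evaluating (2) gives the following approximate values, none of which is used in the proofs.

| $K$ | $\theta^\dagger$ | $D^\dagger$ | $m_K^\dagger$ | $\chi$ |
|---|---|---|---|---|
| 2 | $0.21$ | 0.319 | 0.63 | 0.45 |
| 3 | $(-0.46,\ 0.78)$ | 0.405 | 0.99 | 0.34 |
| 4 | $(-0.85,\ 0.12,\ 1.13)$ | 0.441 | 1.24 | 0.28 |

In all three cases $\chi<1/2$. Since $\chi$ is continuous in $\mu$, these values place all but countably many SNRs near 0 dB within the scope of Theorems 2 and 3. Whether $\mu=1$ itself belongs to $\mathcal E_K$ is not decided here.

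## VI. Conclusion

Even for Gaussian observations and continuously adjustable levels, an optimal quantization rule need not be piecewise continuous. It converges to the asymptotic quantizer far from the threshold, yet it can jump in every interval. Small jumps in a computed rule should therefore not automatically be attributed to numerical error.

The argument does not settle density for $\chi\ge1/2$ or $\mu\in\mathcal E_K$. It also leaves open whether a test with finite $\lambda_0$ can have infinitely many jumps.

## Appendix A: Proof of Proposition 1

**Envelopes.** Let $\rho(z)=V(\log z)$. An *envelope* is the minimum $\varphi$ of at most $K$ supporting lines of $\rho$. Put $I(x,\varphi)=\int\varphi(e^t)f(t-x)\,dt$.

Given $\theta$, let $L_k$ support $\rho$ at $e^{x+m_k}$. Then
$$
\sum_kp_kV(x+m_k)=\sum_kE\big[L_k(e^{x+S});\text{cell }k\big]\ge I(x,\min_kL_k).\tag{3}
$$
Conversely, the linear pieces of an envelope $\varphi$ define a quantizer with $\sum_kp_kV(x+m_k)\le I(x,\varphi)$. Hence $W(x)=1+\min_\varphi I(x,\varphi)$.

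An envelope that has fewer than $K$ pieces and differs from $\rho$ is strictly improved by adding a suitable line, because $f>0$. Since $\rho$ is not affine, neither is an optimal envelope $\varphi$. Thus $1+I(\cdot,\varphi)$ is strictly concave in $e^x$ and touches $W$ from above. It follows that $W$ is not affine in $e^x$ on any interval, so $\rho$ is not piecewise linear. Consequently, every optimal envelope has exactly $K$ pieces.

For a minimizer $\theta$, equality holds in (3) for every choice of the $L_k$. All cells are therefore nonempty, and neighboring lines cross exactly at the cell boundaries. With the other lines held fixed, the value of $L_k$ is prescribed both at a boundary and at the interior point $e^{x+m_k}$. The supporting line there is thus unique, which proves part 1. It also follows that minimizers correspond one-to-one to optimal envelopes.

**A tail inequality.** The supporting line with slope $s$ is $\rho^\circ(s)+sz$, where $\rho^\circ(s)=\sup_z\{\rho(z)-sz\}$ is convex. Hence its value at a fixed $z$ is convex in $s$, and the crossing point of two lines is nonincreasing in both slopes.

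List the lines of an envelope by decreasing slope. For envelopes with $K$ lines, write $\psi\preceq\varphi$ if each line $\tilde L_k$ of $\psi$ is at least as steep as the line $L_k$ of $\varphi$. Each breakpoint of $\psi$ is then at most the corresponding breakpoint of $\varphi$.

If $\varphi$ is optimal at $x$ and $\psi\preceq\varphi$, then
$$
H(t):=\int_t^\infty(\psi-\varphi)(e^u)f(u-x)\,du\ge0\quad\text{for all }t.\tag{4}
$$
To see this, let $z=e^t$ lie in the $j$th piece of $\varphi$ and the $i$th piece of $\psi$, with pieces closed on the right, so that $i\ge j$. The minimum of $L_1,\dots,L_j,\tilde L_i,\dots,\tilde L_K$ is at most $\varphi$ to the left of $z$ and at most $\psi$ to its right. If $i>j$, these are at most $K$ lines. If $i=j$, one line can be dropped without losing this property: drop $\tilde L_j$ if $\tilde L_j(z)\ge L_j(z)$, and $L_j$ otherwise. Optimality of $\varphi$ now gives (4).

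If in addition $\psi\ne\varphi$, then $H\not\equiv0$. For $x'>x$, the ratio $f(t-x')/f(t-x)$ is proportional to $e^{(x'-x)t/\mu^2}$. Integration by parts yields
$$
I(x',\psi)>I(x',\varphi).\tag{5}
$$
If $\psi$ is also optimal at $x$, then $H(-\infty)=0$, and in the same way
$$
\partial_x\big[I(x,\psi)-I(x,\varphi)\big]=\mu^{-2}\int H(t)\,dt>0.\tag{6}
$$

**Exchanging lines.** Given envelopes $\varphi,\varphi'$ with $K$ lines, form $\psi$ from the steeper and $\bar\psi$ from the flatter line at each index. Then
$$
\psi+\bar\psi\le\varphi+\varphi'.\tag{7}
$$
Indeed, let $\varphi(z)=L_j(z)$ and $\varphi'(z)=L_i'(z)$. If one of these lines goes to $\psi$ and the other to $\bar\psi$, then (7) holds at $z$. Otherwise $i\neq j$, say $i<j$. If both go to $\psi$, then $\bar\psi$ contains $L_i$. If both go to $\bar\psi$, then $\psi$ contains $L_j'$. In either case, this third line has a slope between those of $L_i'$ and $L_j$. By convexity its value at $z$ is at most the larger of theirs, and (7) follows.

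**Part 2.** Let $\varphi$ and $\varphi'$ be optimal at $x<x'$. If $\psi\ne\varphi$, then (5) and (7) give $I(x',\bar\psi)<I(x',\varphi')$, a contradiction. Hence $\varphi\preceq\varphi'$, and the logarithmic breakpoints $x+\mu\eta_j(x)-\mu^2/2$ are nondecreasing.

The number $e^{T_k(x)}$ is the mean of $e^t$ under $f(t-x)$, conditioned on the $k$th piece. It is nondecreasing in the endpoints of that piece. It is strictly increasing in $x$, because translates of $f$ have a strictly monotone likelihood ratio.

**Part 3.** If $\varphi\ne\varphi'$ are both optimal at $x$, then so is $\psi$ by (7), and it differs from one of them. By (6), two smooth functions with different derivatives touch $V$ from above at $x$. Thus $x$ is a kink.

If the minimizer at $x$ is unique, then $\eta$ is continuous at $x$ by compactness.

Finally, at every point $y\in(b,a)$ that is not a kink, freezing $\theta=\eta(y)$ in (1) gives a majorant that touches $V$ at $y$. Therefore
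$$
V'(y)=\sum_kp_k(\eta(y))\,V'(T_k(y)).\tag{8}
$$
If $\eta$ is continuous at $x$, the right-hand side has a limit as $y\to x$, since no $T_k(x)$ is a kink. Hence $x$ is not a kink. ∎

## Appendix B: Proof of Lemma 2

Splitting a cell strictly increases the continuous function $D$, so a maximizer exists and has $K$ nonempty cells. Use the coordinates $u_j=\mu\theta_j-\mu^2/2$. The function $m_k=\log E[e^S\mid\text{cell }k]$ has a positive derivative in each finite endpoint of its cell. Translating the cell gives
$$
\sum_j\frac{\partial m_k}{\partial u_j}=1-\frac{E_{P_1}[S\mid\text{cell }k]-E_{P_0}[S\mid\text{cell }k]}{\mu^2}<1 .
$$
Define
$$
U(s,t)=-\log\int_0^1e^{-(1-v)s-vt}\,dv,\qquad \Psi_j(u)=U(m_j(u),m_{j+1}(u)).
$$
The partial derivatives of $U$ are positive and sum to one. Hence the Jacobian $J$ of $\Psi$ is tridiagonal, with positive entries on the three diagonals and row sums below one. Differentiation gives
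$$
\frac{\partial D}{\partial u_j}=f(u_j)(m_{j+1}-m_j)\big(1-e^{u_j-\Psi_j(u)}\big).
$$
Stationary points are thus fixed points of $\Psi$. There is only one, because $\Psi$ strictly decreases distances in the maximum norm. At this point, $-\nabla^2D$ is a positive diagonal matrix times $I-J$. It is positive semidefinite, and its inverse exists and has positive entries because $(I-J)^{-1}=\sum_nJ^n$. This proves the statements on $M$ and $G$.

By the implicit function theorem, $m_K^\dagger/m_1^\dagger$ is analytic in $\mu>0$. It remains to show that it is not constant.

In the coordinates $\theta$, the map $\Psi$ extends analytically to $\mu=0$. There it becomes Lloyd's map for $\mathcal N(0,1)$, with $m_k/\mu$ replaced by $E[X\mid\text{cell }k]$. The row sums remain below one, so its fixed point, the Lloyd–Max quantizer [14], is unique, symmetric and nondegenerate. Hence $m_K^\dagger/m_1^\dagger\to-1$ as $\mu\to0$.

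For $\mu>0$, however, the ratio differs from $-1$. Let $u$ be the fixed point and put $\tilde u_j=-u_{K-j}$. Since $S$ has the same law under $P_1$ as $-S$ has under $P_0$, one has $m_k(\tilde u)=-m_{K+1-k}(u)$. Jensen's inequality gives $U(s,t)<(s+t)/2$ for $s\ne t$. Applying it at both $u$ and $\tilde u$ shows that $\Psi(\tilde u)<\tilde u$ componentwise.

If $d=\max_j(u_j-\tilde u_j)$ were nonnegative, then $u=\Psi(u)\le\Psi(\tilde u)+d<\tilde u+d$ in every component, which is impossible. Thus $u<\tilde u$, and so $m_1^\dagger<-m_K^\dagger$. ∎

## Appendix C: Proof of Theorem 1

Two classical facts are used. By the Choquet–Deny theorem [15], a bounded continuous function satisfying $g=\sum_kp_k^\dagger g(\cdot+m_k^\dagger)$ has every $m_k^\dagger$ as a period. By Schwarz's theorem [16], a continuous function whose upper symmetric second derivative is everywhere nonpositive is concave. The letter $C$ denotes constants that may change from line to line.

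**Normalization.** Put $h(x)=V(x)-x/D^\dagger$ and $c(\theta)=1-D(\theta)/D^\dagger\ge0$. For $x>b$,
$$
h(x)=\min_\theta F(x,\theta),\qquad F(x,\theta)=c(\theta)+\sum_kp_k(\theta)h(x+m_k(\theta)).\tag{9}
$$
Wald's identity gives $E[x_\tau]\ge x-D^\dagger E[\tau]$. Together with $e^y\ge(1+\log D^\dagger+y)/D^\dagger$, this bounds $h$ from below on $\mathbb R$. Using $\theta^\dagger$ until the state is negative bounds $h$ from above on $[0,\infty)$.

Concavity in $e^x$ now shows that $h$ is Lipschitz on $[1,\infty)$ and that
$$
\sigma(x)=\limsup_{t\to0}\frac{h(x+t)+h(x-t)-2h(x)}{t^2}
$$
is bounded above there. At a kink, $\sigma=-\infty$.

For $x\ge b+1$, let $\operatorname{osc}(x)$, $\delta(x)$ and $\Omega(x)$ be the oscillation of $h$, the Lipschitz constant of $h$, and the supremum of $\max\{\sigma,0\}$, each taken over $[x,\infty)$. The function $h(y)-\Omega(x)y^2/2$ is concave on this half-line. Comparing $h(y)$ with $h(y\pm t)$ therefore gives
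$$
\delta(x+t)\le\operatorname{osc}(x)/t+t\,\Omega(x)/2\qquad(t>0).\tag{10}
$$

**A maximum principle.** Let $C_0=\sup_{[0,\infty)}h-\inf_{\mathbb R}h$. Choose $R>\max_k|m_k^\dagger|$ such that
$$
2C_0\sum_{k:\,m_k(\theta)<-R}p_k(\theta)\le c(\theta)\quad\text{for all }\theta.\tag{11}
$$
This is possible because the sum vanishes near $\theta^\dagger$. Elsewhere $c$ is bounded away from zero, while the sum is at most $e^{-R}E[e^{-S}]$.

The supremum and the infimum of $h$ over $[x,\infty)$ are both attained on $[x,x+R]$. To prove this, start at $y>x+R$ and let $\nu$ be the first time at which the state is at most $x+R$.

Using $\theta^\dagger$ throughout gives $h(y)\le E[h(x_\nu)]$ with $x_\nu\in[x,x+R]$. Using $\eta$ gives $E[\nu]\le V(y)$ and, by Fatou's lemma,
$$
h(y)\ge E\Big[\sum_{n<\nu}c(\eta(x_n))\Big]+\min_{[x,x+R]}h-C_0\Pr(x_\nu<x).
$$
By (11), the first term on the right outweighs the last. This proves the claim.

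In particular, $\operatorname{osc}(x)\le R\delta(x)$, and (10) yields
$$
\delta(x+2R)\le\delta(x)/2+R\,\Omega(x).\tag{12}
$$

**Convergence.** The function $d(x)=F(x,\theta^\dagger)-h(x)$ is nonnegative and Lipschitz for large $x$. Its integrals over long intervals telescope and are uniformly bounded. Hence $d(x)\to0$.

Every locally uniform limit $g$ of translates $h(x_n+\cdot)$, with $x_n\to\infty$, thus has all $m_k^\dagger$ as periods. By (9), for $\theta$ near $\theta^\dagger$,
$$
g(y)\le c(\theta)+\sum_kp_k(\theta)\,g\big(y+m_k(\theta)-m_k^\dagger\big),
$$
with equality at $\theta^\dagger$. Wherever $g$ is differentiable, this gives $g'(y)\,r=0$, where $r=\sum_kp_k^\dagger\nabla m_k(\theta^\dagger)\ne0$. So the Lipschitz function $g$ is constant.

It follows that $\operatorname{osc}(x)\to0$, and then $\delta(x)\to0$ by (10). Let $h_\infty=\lim h$. From (9) and (11), $c(\eta(x))\le2\operatorname{osc}(x-R)$, so $\eta(x)\to\theta^\dagger$.

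By Proposition 1, $\theta=\eta(x)$ and $y_k=T_k(x)$ satisfy the first-order condition
$$
\nabla c(\theta)+\sum_k\nabla p_k(\theta)\,h(y_k)+\sum_kp_k(\theta)\nabla m_k(\theta)\,h'(y_k)=0.\tag{13}
$$
Since $\sum_k\nabla p_k=0$, both sums are $O(\delta(x-R))$ for large $x$. Similarly, $F(x,\cdot)-c$ has Lipschitz constant $O(\delta(x-R))$ near $\theta^\dagger$. Hence
$$
|\eta(x)-\theta^\dagger|\le C\delta(x-R),\qquad d(x)\le C\delta(x-R)^2.\tag{14}
$$

**A recursion for the curvature.** Let $x$ be large and not a kink, let $s>0$ be small, and put
$$
v=-sM^{-1}r,\qquad a_k=1+\nabla m_k(\theta)\cdot v=1-s(\gamma_k+o(1)).
$$
Insert the bounds $h(x\pm t)\le F(x\pm t,\theta\pm tv)$ into the definition of $\sigma(x)$. The one-sided derivatives of $h$ are continuous at each $y_k$, so expansion in $t$ gives
$$
\begin{aligned}
\sigma(x)\le{}&\sum_kp_ka_k^2\sigma(y_k)+\nabla^2c[v,v]+2\sum_k(\nabla p_k\cdot v)a_kh'(y_k)\\
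&+\sum_k\nabla^2p_k[v,v]\,h(y_k)+\sum_kp_k\nabla^2m_k[v,v]\,h'(y_k)\\
={}&\sum_kp_ka_k^2\sigma(y_k)+(\gamma+o(1))s^2+2\sum_k(\nabla p_k\cdot v)\big(h'(y_k)-h'(x)\big).
\end{aligned}
$$
Here $\sum_kp_k=1$, $r^{\mathsf T}M^{-1}r=\gamma$ and $\delta\to0$ were used, and the $o(1)$ terms are uniform in $s$.

By (8), $h'(x)=\sum_kp_kh'(y_k)$. For any $\varepsilon>0$, the last term is therefore at most
$$
\varepsilon s^2+\Lambda\Big(\sum_kp_kh'(y_k)^2-h'(x)^2\Big)
$$
with a constant $\Lambda=\Lambda(\varepsilon)$. Define $w=\sigma+\Lambda(h')^2$ at all points that are not kinks. For large $x$,
$$
w(x)\le\sum_kp_ka_k^2w(y_k)+(\gamma+2\varepsilon)s^2+Cs\,\delta(x-R)^2.\tag{15}
$$
If $L=\limsup_{x\to\infty}w(x)$ were positive, (15) would give $L\le(1-2\gamma s)L+Cs^2$ for all small $s$, which is impossible. Hence $L\le0$.

**The sharp curvature bound.** It is shown next that
$$
\limsup_{x\to\infty}\,x\,\Omega(x)\le D^\dagger/\gamma.\tag{16}
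$$
Fix $A>D^\dagger/\gamma$ and $\varepsilon>0$ such that $2c_1:=\gamma-D^\dagger/A-2\varepsilon>0$. Choose $t_0$ large, then $x_1$ large, and let $\varepsilon_0>0$ be arbitrarily small. In this step, $o(1)$ denotes terms made small by these choices. For $x>x_1$, put
$$
\omega(x)=\varepsilon_0+\frac A{x-x_1},\qquad N=\sup_{x>x_1}\frac{w(x)}{\omega(x)}<\infty .
$$
Since $L\le0$, one has $w\le\omega$ on $(x_1,x_1+t_0]$.

Suppose that $N>1$, and let $x>x_1+t_0$ not be a kink. Then $\Omega\le N\omega$. Iterating (12) back to the midpoint of $[x_1,x]$ gives $\delta(x-R)\le CN\omega(x)$, with $C$ independent of $x_1$, $\varepsilon_0$ and $N$. Consequently,
$$
\delta(x-R)^2\le C\delta(x_1)N\omega(x)=o(1)\,N\omega(x).
$$
Take $s=\omega=\omega(x)$. Since $\omega(y_k)\le\omega-Am_k/(x-x_1)^2+C\omega^3$ and $D(\theta)\le D^\dagger$,
$$
\sum_kp_ka_k^2\,\omega(y_k)\le\omega-\big(2\gamma-D^\dagger/A-o(1)\big)\omega^2 .
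$$
Now (15) yields $w(x)\le N\omega(1-c_1\omega)\le N(1-c_1\varepsilon_0)\,\omega$. This contradicts the definition of $N$. Thus $w\le\omega$, and letting $\varepsilon_0\to0$ proves (16).

**Rates.** By (12) and (16), $\delta(x)=O(1/x)$. Together with (14) and $\operatorname{osc}\le R\delta$, this proves the first statement of the theorem.

For the second, consider the functions $x_n(h(x_n+\cdot)-h_\infty)$ with $x_n\to\infty$. They have subsequential locally uniform limits, which are bounded. Since $d(x)=O(x^{-2})$, these limits satisfy the Choquet–Deny equation. If $\mu\notin\mathcal E_K$, they have incommensurable periods and are constant.

The maximum principle then gives $\operatorname{osc}(x)=o(1/x)$. Applying (10) with arbitrarily small $t$ yields
$$
\delta(x)=o(1/x),\tag{17}
$$
and (14) completes the proof. ∎

## Appendix D: Proof of Theorem 2

The proof rests on two lemmas, both for $\lambda_0=\infty$ and $\mu\notin\mathcal E_K$. The first limits the rate at which paths approach each other.

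**Lemma 3.** *As $x\to\infty$, uniformly in $x'>x$,*
$$
T_j(x')-T_j(x)\ge\Big(1-\frac{\gamma_jD^\dagger/\gamma+o(1)}{x}\Big)(x'-x).
$$

*Proof.* Let $\Delta$ denote the value at $x'$ minus the value at $x$. By Proposition 1, $\Delta y_k>0$. Put $Y=\max_k\Delta y_k$. Subtracting the two instances of (13) gives
$$
(M+o(1))\Delta\theta+\sum_k\big(p_k^\dagger\nabla m_k(\theta^\dagger)+o(1)\big)\Delta h'(y_k)=O(\delta(x-R))\,Y .
$$
Moreover, $\Delta y_j=\Delta x+(\nabla m_j(\theta^\dagger)+o(1))\cdot\Delta\theta$. With (17), it follows that
$$
\Delta y_j=\Delta x-\sum_k\big(p_k^\dagger G_{jk}+o(1)\big)\Delta h'(y_k)+o(1/x)\,Y .
$$
Write $\Delta h'(y_k)=\Omega(x-R)\Delta y_k-\zeta_k$, where $\zeta_k\ge0$, and let $Z=\sum_k\zeta_k$. All $G_{jk}$ are positive. Hence $Y\le(1+o(1))(\Delta x+CZ)$ and, by (16),
$$
\Delta y_j\ge\Delta x-\frac{\gamma_jD^\dagger/\gamma+o(1)}{x}\,Y+Z/C .
$$
After substituting the bound on $Y$, the coefficient of $Z$ is positive for large $x$, and this term can be dropped. ∎

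The second lemma separates states far from the threshold. Let $\ell=m_K^\dagger-m_1^\dagger$. The number $m_K^\dagger/\ell$ is irrational, so there are infinitely many reduced fractions $p/q$ with $|m_K^\dagger/\ell-p/q|<q^{-2}$.

**Lemma 4.** *There is a constant $C_1$ such that, for all sufficiently large denominators $q$ of this kind, any two states $x\ge q^2$ and $x'\ge x+C_1/q$ are separated.*

*Proof.* Apply Lemma 1 with $y=x+m_K^\dagger/2$. For large $q$, the resulting point $y^*$ lies in the window $[x+m_1^\dagger,x+m_K^\dagger)$, at distance at least $m_K^\dagger/3$ from its ends.

Define a reference path by $\xi_0=x$. If $\xi_j<x$, choose output $K$ and add $m_K^\dagger$. Otherwise choose output 1 and add $m_1^\dagger$. This path stays in the window and performs a rotation by $m_K^\dagger$ modulo $\ell$. By the choice of $q$, every subinterval of the window of length $3\ell/q$ contains one of $\xi_0,\dots,\xi_{q-1}$.

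Let $x_j$ and $x_j'$ be the true paths under the same outputs. For $j<q$, Theorem 1 and Lemma 3 give
$$
|x_j-\xi_j|\le Cj/x\le C/q,\qquad x_j'-x_j\ge(1-C/x)^q(x'-x)\ge(x'-x)/2 .
$$
Choose $j<q$ with $(C+1)/q\le y^*-\xi_j\le(C+1+3\ell)/q$. If $C_1=4C+4+6\ell$, then $x_j<y^*<x_j'$. These two states are separated, and hence so are $x$ and $x'$. ∎

Part 1 of the theorem follows from Lemmas 1 and 4.

For part 2, take any two states in $(b,\infty)$. Repeating output $K$ moves them arbitrarily far to the right and keeps them distinct. From there, repeat an output $k$ that attains the minimum in (2), and denote the paths by $x_n<x_n'$. Theorem 1 gives $x_n\sim nm_k^\dagger$. By Lemma 3,
$$
x_{n+1}'-x_{n+1}\ge\Big(1-\frac{\chi+o(1)}n\Big)(x_n'-x_n),
$$
so that $x_n'-x_n\ge x_n^{-\chi-o(1)}$.

For a large denominator $q$, choose $n$ with $x_n\in[q^2,q^2+R]$. The gap is then at least $q^{-2\chi-o(1)}$. If $\chi<1/2$, this exceeds $C_1/q$, and Lemma 4 applies.

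It remains to bound $\chi$ for small $\mu$. Daggers are omitted, and all constants below are absolute. Let $m_k^+=\max\{m_k,0\}$. Since all $\gamma_k$ are positive and $\sum_kp_k\gamma_k=\gamma$,
$$
\chi\le\frac D{\sum_kp_km_k^+}=\frac{2D}{\sum_kp_k|m_k|-D}.\tag{18}
$$
Next, $D=\sum_kp_k(e^{m_k}-1-m_k)\le\frac12\sum_kp_km_k^2e^{m_k^+}$. The function $|\log z|^3\max\{1,z^2\}$ is convex. For $\mu\le1$, the Cauchy–Schwarz and Jensen inequalities therefore give
$$
4D^2\le E\big[|S|^3e^{2S^+}\big]\sum_kp_k|m_k|\le C\mu^3\sum_kp_k|m_k| .
$$
Pinsker's inequality, applied to the single level $\mu/2$, shows that $D\ge\mu^2/C$. Hence $\sum_kp_k|m_k|\ge D/(C\mu)$. By (18), $\chi=O(\mu)$ uniformly in $K$. ∎

## Appendix E: Proof of Theorem 3

Subscripts indicate the value of $\lambda_0$. Since $V_\infty(y)\le C(1+y^+)$ and $V_\infty(y)\le e^y$, one has for $\lambda_0\ge1$
$$
V_\infty(y)\le\min\{\lambda_0,e^y\}+Ce^{y-\lambda_0/C}.
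$$
Run the test that is optimal for $\lambda_0$, and continue with the optimal one-sided test when it stops. As $E[e^{x_\tau}]\le e^x$, this shows that
$$
0\le V_\infty(x)-V_{\lambda_0}(x)\le Ce^{x-\lambda_0/C}.
$$
Because $\sum_kp_ke^{m_k}=1$, the sums in (1) converge uniformly in $\theta$ and locally uniformly in $x$. Hence $W_{\lambda_0}\to W_\infty$ locally uniformly. Furthermore, $\eta_{\lambda_0}(y_{\lambda_0})\to\eta_\infty(y)$ whenever $y_{\lambda_0}\to y$ and the limiting minimizer is unique.

Let $x<x'$ be points of $I$ that are not kinks of $V_\infty$. By Theorem 2, some finite output sequence separates them in the one-sided test. By Proposition 1, neither path meets a kink. Thus every minimizer used is unique, and the lower path ends strictly below the threshold.

The corresponding paths for finite $\lambda_0$ converge to these paths, and the strict inequalities that determine stopping persist. For large $\lambda_0$, the same sequence therefore separates $x$ and $x'$ in the two-sided test. Lemma 1 gives a discontinuity in $[x,x']$. Applying this to any finite number of disjoint subintervals of $I$ completes the proof. ∎
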